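# Discrete Distribution Estimation under User-level Local Pan-Privacy: The Cost of One and Two Intrusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Acharya, Liu and Sun showed that, for estimating a $k$-ary distribution under user-level $\varepsilon$-local differential privacy with $\varepsilon<1$, a user with $m$ samples is worth $m$ users with one sample. Their protocol keeps an exact count on the user's device until the last sample arrives, whereas a single sample can be randomized on arrival. We study how much of the gain survives when the device's memory must also be private. If an intruder may read the memory once, the minimax total variation risk with $n$ users is $\Theta\big(\sqrt{k^2/(n\varepsilon^2(1+m\varepsilon))}\big)$, so the gain falls from $m$ to $1+m\varepsilon$. If the intruder may read it twice, a gain linear in $m$ is impossible at every fixed $\varepsilon$, however large. For small $\varepsilon$ the gain is then at most $m^{O(1/\ln(1/\varepsilon))}$. A recursive protocol matches this for $\varepsilon\le1/\ln m$, up to the constant in the exponent and a polylogarithmic factor. The lower bounds hold for sequentially interactive protocols with unbounded memory.

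## 1 Introduction

In telemetry and federated analytics, a device observes many events during a collection period and sends one report at the end. User-level local differential privacy (LDP) requires the report to hide all of these events at once. Acharya, Liu and Sun [1] proved that, for distribution estimation with $\varepsilon<1$, $n$ users with $m$ samples each reach the same order of error as $mn$ users with one sample each.

The two sides of this equivalence offer different protection. A user with one sample can randomize it on arrival and erase it, so that inspecting the device reveals no more than the report does. The protocol of [1] maintains an exact count and adds noise only at the end. A shared, lost or seized device exposes that count. Privacy of memory is known as pan-privacy [9], and its on-device form was introduced in [10]. It is natural to ask whether the result of [1] can be strengthened in this way.

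> *Can the $m$-fold gain be obtained by a device whose memory is also private?*

We show that the answer depends on how often the memory is read. One intrusion costs exactly a factor of order $\varepsilon$ in the gain, and extra samples are useless until $m$ exceeds $1/\varepsilon$. Two intrusions change the exponent of $m$, although the gain remains unbounded.

**Organization.** Section 1.1 sets up the model and Section 2 summarizes the results. Sections 3 and 4 give algorithms for one and for several intrusions. Section 5 proves the lower bounds. The appendices contain the remaining proofs.

### 1.1 Problem setup and preliminaries

Each of $n$ users receives a stream of $m$ i.i.d. samples from an unknown distribution $\mathbf p$ on $[k]$, $k\ge2$, and processes it with a *device*. The device draws an initial state $S_0$. It then draws $S_t$ from a law depending only on $t$, $S_{t-1}$ and the $t$-th sample. Finally it draws a message $Y$ from a law depending only on $S_m$.

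States and messages range over countable sets. Everything the device remembers, including past coin flips, is part of its state.

**Definition 1.** A channel $W$ is $(\varepsilon,\delta)$-LDP if $W(E\mid\mathbf x)\le e^\varepsilon W(E\mid\mathbf x')+\delta$ for all events $E$ and all streams $\mathbf x,\mathbf x'$. It is $\varepsilon$-LDP if this holds with $\delta=0$. A device is *$\varepsilon$-private against $r$ intrusions* if, for all times $t_1,\dots,t_r$, the channel $\mathbf x\mapsto(S_{t_1},\dots,S_{t_r},Y)$ is $\varepsilon$-LDP.

The device is not told the intrusion times. The case $r=0$ is the model of [1].

A user's device may depend on a public random seed and on the messages of earlier users. A protocol is *non-interactive* if the devices depend only on the seed. The server sees the seed and the messages, and outputs $\hat{\mathbf p}$. We study

$$\mathcal R_r=\mathcal R_r(\varepsilon,k,n,m)=\inf\ \sup_{\mathbf p}\ \mathbb E\, d_{TV}(\hat{\mathbf p},\mathbf p),$$

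where the infimum is over protocols whose devices are $\varepsilon$-private against $r$ intrusions. The letters $c,C$ denote positive absolute constants, and $a\wedge b=\min\{a,b\}$.

We use advanced composition in the following form.

**Theorem 1** ([6]). *Suppose independent channels are $\varepsilon_i$-LDP, and let $\Sigma=\sum_i\varepsilon_i^2$. Then jointly they are $(\Sigma/2+\sqrt{2\Sigma\ln(1/\delta)},\,\delta)$-LDP for every $\delta\in(0,1)$.*

## 2 Prior work and our results

For $\varepsilon\le1$ and $m=1$, the minimax risk is of order $\sqrt{k^2/(n\varepsilon^2)}$ [8, 3]. We say that the *gain* is $G$ if, for large $n$, the risk is of order

$$\sqrt{\frac{k^2}{G\,n\,\varepsilon^2}}.$$

A user is then worth $G$ single-sample users. Without intrusions, [1] proves $G=m$ for $n\ge Ck\ln(m)/\varepsilon^2$. Later work treats mean estimation and other problems in the same model [12, 14]. For $r\in\{1,2\}$ we know of no earlier bounds beyond the immediate ones, $1\lesssim G\lesssim m$.

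**Our results.** Table 1 summarizes the bounds.

| Intrusions | $r=0$ [1] | $r=1$ | $r=2$ |
|---|---|---|---|
| Gain achieved | $m$ | $1+m\varepsilon$ (Thm 2) | $m^{c/\ln(2\ln(m)/\varepsilon)}/\ln^3m$ (Thm 3) |
| Limit on the gain | $m$ | $1+m\varepsilon$ (Thm 2) | $m^{9/\ln(1/\varepsilon)}$ and $O_\varepsilon(m^{1-c_\varepsilon})$ (Thm 4) |

*Table 1: The gain for $\varepsilon<1$, up to constant factors.*

**Dependence on $m$.** For every fixed $\varepsilon>0$, a linear gain is possible against one intrusion and impossible against two. For every fixed $\varepsilon$ and $r$, the gain is still at least $m^{\Omega(1/\ln\ln m)}$. For $\varepsilon\le1$, its exponent is $O(\ln\ln r/\ln r)$ as $r$ grows.

**Dependence on $\varepsilon$.** With one intrusion and $m\ge1/\varepsilon$, the number of users needed for small error scales as $\varepsilon^{-3}$, compared with the usual $\varepsilon^{-2}$. With two intrusions and $\varepsilon\le1/\ln m$, the gain is $m^{\Theta(1/\ln(1/\varepsilon))}$ up to polylogarithmic factors.

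We do not determine the exponent of $m$ for two intrusions at fixed $\varepsilon$, or the dependence on $\varepsilon>1$ for one intrusion. As in [1], we work with pure LDP.

### 2.1 Connection to pan-privacy

Dwork et al. [9] introduced pan-privacy for a central curator and separated one intrusion from two for counting distinct elements. The closest model to ours is that of Feldman, McMillan, Rothblum and Talwar [10], where the intruder sees *every* state of the device. They prove a lower bound for counting the devices on which an event occurred, and they circumvent it with public-key encryption. They remark that a single intrusion is easier to handle. Our bounds are information-theoretic and concern a bounded number of intrusions.

The known technique for multiple intrusions shows that each update is a local randomizer ([4]; [10, Lemma 3.1]). In our problem this compares $n$ devices with $mn$ single-sample users, so it gives only $G\lesssim m$.

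### 2.2 Our approach

The lower bounds rest on two observations.

**Observation 1.** *Under one intrusion, the samples before a given time and the samples after it affect the message additively, up to relative error $O(\varepsilon^2)$.*

The message is therefore nearly additive over $1/\varepsilon$ blocks, and these blocks must share one privacy budget. To first order, the user is no more useful than a single block of $m\varepsilon$ samples.

**Observation 2.** *Under two intrusions, every segment of the stream is itself a private channel.*

We extend the transition probabilities of a segment to complex input distributions. Concatenating segments adds their complex arguments. Privacy of the longer segment, through Hadamard's three-lines theorem, makes the argument small again on a narrower strip. Iterating over scales bounds the Fisher information.

**Connection to earlier techniques.** Our estimator follows the localization and refinement plan of [1, 2] and the Hadamard reduction of [3]. Randomly initialized modular counters, and Laplace noise added before and after a stream, come from [9]; see also [4]. The alternation of computing and restoring in Section 4 is in the spirit of von Neumann [13]. Passing from Fisher information to LDP lower bounds is standard [5], and zero-free regions have been used to bound influences in spin systems [7].

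## 3 Algorithms for one intrusion

**Theorem 2.** *Let $\varepsilon\le1$. For all $n$,*

$$\mathcal R_1=\Omega\left(1\wedge\sqrt{\frac{k^2}{n\varepsilon^2(1+m\varepsilon)}}\right).$$

*If $n\ge Ck\ln(2m)/\varepsilon^2$, a non-interactive protocol attains this rate.*

This section proves the upper bound. The lower bound is in Section 5.1.

### 3.1 Coin estimation ($k=2$)

Both of our algorithms estimate the characteristic function of a sum of $D$ samples.

**Definition 2.** Let $D\ge1$ be an integer and let $\sigma\ge1$. A *$(D,\sigma)$-phase scheme* is a family of devices on bit streams, one for each $\theta\in2\pi\mathbb Q$, with complex messages. On i.i.d. Bernoulli$(p)$ bits they must satisfy

$$\mathbb E|Y|^2\le\sigma^2,\qquad \mathbb EY=(1-p+pe^{i\theta})^D+e_\theta(p),$$

where $|e_\theta|$ and $|e_\theta'|$ are at most $10^{-3}$ on $[0,1]$.

**Lemma 1.** *Given a $(D,\sigma)$-phase scheme and $n\ge C\sigma^2\ln(2D)$ users, a non-interactive protocol using its devices achieves $\mathbb E(\hat p-p)^2=O(\sigma^2/(nD))$.*

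The proof is in Appendix A.

To encode a complex number $z$ with $|z|\le1/2$, we use the law

$$Q_z(v)=\frac{1+2\operatorname{Re}(z\bar v)}4,\qquad v\in\{1,i,-1,-i\}.$$

This is the unique law on the fourth roots of unity with $\mathbb EV=z$ and $\mathbb EV^2=0$. It has the following properties.

- A mixture of laws $Q_z$ is $Q_{\mathbb Ez}$.
- The product of independent draws from $Q_z$ and $Q_{z'}$ has law $Q_{zz'}$.
- $d_{TV}(Q_z,Q_{z'})\le|z-z'|$.
- If $|z|,|z'|\le b\le1/7$, then $Q_z\le\frac{1+2b}{1-2b}Q_{z'}\le e^{5b}Q_{z'}$.

Put $a=\varepsilon/7$. The *single-sample scheme* stores $V\sim Q_{ae^{i\theta x_1}}$, ignores the other bits, and sends $V/a$. It is a $(1,7/\varepsilon)$-phase scheme that is $\varepsilon$-private against any number of intrusions.

**Lemma 2.** *For $\varepsilon\le1$ there is a $(D,O(1/\varepsilon))$-phase scheme with $(1+m\varepsilon)/3\le D\le m$ that is $\varepsilon$-private against one intrusion.*

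*Proof.* Let $B=\lfloor1/\varepsilon\rfloor$. If $m<B$, use the single-sample scheme. Otherwise use $B$ blocks of $D=\lfloor m/B\rfloor$ bits and ignore the remaining bits. Note that $D\ge\max\{1,m\varepsilon/2\}$.

Choose $L\ge3$ with $e^{i\theta L}=1$. Let $\nu(u)=(1+a\operatorname{Re}u)/L$ on the $L$-th roots of unity; its mean is $a/2$. Let $\lambda(w)\propto e^{-a(|\operatorname{Re}w|+|\operatorname{Im}w|)}$ on $\mathbb Z[i]$. The state is a pair $(U,A)$, updated as follows.

1. Draw $U\sim\nu$ and $A\sim\lambda$ independently.
2. On reading a bit $x$, multiply $U$ by $e^{i\theta x}$.
3. At the end of block $b$, draw $V_b\sim Q_{U/2}$, add it to $A$, and redraw $U\sim\nu$.
4. Send $Y=\frac4{aB}(A+N)$ with fresh $N\sim\lambda$.

*Accuracy.* For a fixed stream the $V_b$ are independent with laws $Q_{z_b}$. Here $z_b=\frac a4e^{i\theta Z_b}$, and $Z_b$ counts the ones in block $b$. Hence $e_\theta=0$. Since $aB\ge1/14$, we also have $\mathbb E|Y|^2=O(B^2+a^{-2})=O(\varepsilon^{-2})$.

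*Privacy.* Suppose $j$ blocks are complete at the intrusion. The probability of seeing the state $(u,s)$ and the final value $A+N=o$ is $\Pr[U=u]\cdot\mathbb E[g(V_1,\dots,V_B)\mid U=u]$, where

$$g(v)=\lambda\Big(s-\sum_{b\le j}v_b\Big)\,\lambda\Big(o-s-\sum_{b>j}v_b\Big).$$

Given $U=u$, the $V_b$ remain independent, and only the law of $V_{j+1}$ is affected by the conditioning. Changing one argument of $g$ changes its value by a factor of at most $e^{2a}$.

Now replace the stream by any other. The factor $\Pr[U=u]$ changes by at most $\frac{1+a}{1-a}\le e^{3a}$. Replace the laws of the $V_b$ one at a time. The law of $V_{j+1}$ costs at most $e^{2a}$. Every other law moves by at most $a/2$ in total variation, so it costs at most $1+\frac a2(e^{2a}-1)\le e^{2a^2}$. The total privacy loss is at most $5a+2a^2B\le7a=\varepsilon$. ∎

### 3.2 General case $k>2$

**Lemma 3.** *Suppose a $(D,\sigma)$-phase scheme is $\varepsilon$-private against $r$ intrusions, and $n\ge Ck\sigma^2\ln(2D)$. Then a non-interactive protocol gives $\mathcal R_r=O\big(\sqrt{k^2\sigma^2/(nD)}\big)$.*

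*Proof.* Pad the alphabet to a power of two $K<2k$, and let $H$ be a $K\times K$ Hadamard matrix. Form $K$ groups of $\lfloor n/K\rfloor$ users. Group $j$ converts each sample $X$ to the bit $\mathbf 1\{H_{jX}=1\}$ and estimates its mean $q_j$ by Lemma 1.

We have $H\mathbf p=2q-\mathbf 1$. So $\hat{\mathbf p}=H^{-1}(2\hat q-\mathbf 1)$ satisfies $\|\hat{\mathbf p}-\mathbf p\|_1\le2\|\hat q-q\|_2$, and $\mathbb E\|\hat q-q\|_2^2=O(K^2\sigma^2/(nD))$. Projecting onto the simplex in $\ell_1$ at most doubles the error. ∎

Lemmas 2 and 3 give the upper bound in Theorem 2.

## 4 Algorithms for several intrusions ($r\ge2$)

Two consecutive looks at the register $U$ above reveal a sample. We now compute the same product of phases through a tree in which every step is noisy.

**Theorem 3.** *Let $r\ge2$, $\varepsilon\le1$, $m\ge3$ and $\ell=\ln m$. If $n\ge Ckr^2\ell^4/\varepsilon^2$, a non-interactive protocol gives*

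$$\mathcal R_r=O\left(r\ell^{3/2}\sqrt{\frac{k^2}{n\varepsilon^2\,m^{c/\ln(r\ell/\varepsilon)}}}\right).$$

*Proof.* For a large absolute constant $C_1$, set

$$a=\frac{\varepsilon}{C_1r\ell^{3/2}},\qquad B=\left\lceil\frac{640\,\ell}{a^2}\right\rceil,\qquad h=\left\lfloor\frac{\ell}{\ln(2B)}\right\rfloor .$$

Then $2^h\ge\frac12m^{c/\ln(r\ell/\varepsilon)}$. By Lemma 3 it suffices to build a private $(2^h,1/a)$-phase scheme. If $h=0$, the single-sample scheme works. So assume $h\ge1$, which implies $m\ge1280/a^2$.

*The device.* We define tasks recursively.

1. A level-$0$ task reads a bit $x$ and returns a draw from $Q_{ae^{i\theta x}}$.
2. A level-$j$ task runs $B$ consecutive *pairs* of level-$(j-1)$ tasks. The value of a pair is the product of its two returned values. The task sums the $B$ pair values into $A$. It returns a draw from $Q_{A/(aB)}$ if $|A/(aB)|\le1/2$, and from $Q_0$ otherwise.
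3. The device runs one level-$h$ task, stores the result, and ignores any remaining bits. It sends the content of the result register divided by $a$.
4. After each sample, with probability $m^{-6}$, the device *resets* to a uniformly random state.

Each level $j\ge1$ has a register for $A$, with coordinates in $\{-B,\dots,B\}$ and arithmetic modulo $2B+1$. It also has a register for the first value of the current pair. A task clears its sum when it begins and when it ends, and a pair clears its register when it ends. The schedule depends only on time, so the updates are defined from every state. There are at most $4(4(2B+1)^2)^h\le4m^3$ states.

*Accuracy.* First ignore resets and fix the stream. Give each task an ideal value $g$, equal to $e^{i\theta x}$ at level $0$ and to $\frac1B\sum_bg_{2b-1}g_{2b}$ at higher levels. Thus $|g|\le1$. We claim that a level-$j$ task returns a draw from some $Q_z$ with

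$$|z/a-g|\le\eta_j,\qquad\text{where }\eta_0=0,\quad\eta_j=3\eta_{j-1}+m^{-9}.$$

Note that $\eta_j\le3^hm^{-9}\le m^{-8}$, so the claim implies $|z|\le2a$.

By induction, $|\mathbb EA/(a^2B)-g|\le3\eta_{j-1}$ and $|\mathbb EA/(aB)|\le4a\le1/4$. Hoeffding's inequality, applied to the real and imaginary parts, gives

$$\Pr\big[|A/(aB)|>1/2\big]\le4e^{-a^2B/64}\le4m^{-10}.$$

This event changes $z/a$ by at most $4m^{-10}/a^2\le m^{-9}$, which proves the claim.

On i.i.d. bits, the ideal value at the root has mean $(1-p+pe^{i\theta})^{2^h}$. Resets change $\mathbb EY$ by at most $2m^{-5}/a$. Hence $|e_\theta|\le m^{-4}$. Since $e_\theta$ is a polynomial of degree at most $m$, the Markov brothers' inequality gives $|e'_\theta|\le2m^2\max_{[0,1]}|e_\theta|\le10^{-3}$.

*Privacy.* Fix a nonempty segment of the stream and any state at its start, and first ignore resets. Consider the maximal tasks and pairs contained in the segment. The state at its end is a function of the starting state, the values of these tasks and pairs, and coins independent of the data. The values are independent, and their laws do not depend on the starting state.

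At each level, at most two tasks and two pairs overlap the segment without being contained in it. So there are at most $2h$ maximal tasks, each $10a$-LDP, and at most $2hB$ maximal pairs, each $20a^2$-LDP. Their squared privacy parameters sum to $O(a^2\ell^2)$. By Theorem 1, for large $C_1$, the final state of the segment is $(\varepsilon',m^{-11})$-LDP with $\varepsilon'=\varepsilon/(3r)$.

The same holds with resets, by conditioning on the time and outcome of the last reset in the segment. Resets also give every final state probability at least $m^{-9}/4$. Thus every transition probability over the segment varies with the data by a factor of at most $e^{\varepsilon'}+4m^{-2}\le e^{2\varepsilon'}$.

Finally, $r$ intrusions cut the stream into at most $r+1$ segments. The total loss is at most $2(r+1)\varepsilon'\le\varepsilon$. ∎

## 5 Lower bounds

We prove the lower bound of Theorem 2 and the following theorem.

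**Theorem 4.** *Let $r\ge2$.*

*(a) For every $\varepsilon>0$ there is $c_\varepsilon>0$ such that, for all $k,n,m$,*

$$\mathcal R_r\ge c_\varepsilon\left(1\wedge\sqrt{\frac{k^2}{n\,m^{1-c_\varepsilon}}}\right).$$

*(b) For $\varepsilon\le1$ and all $k,n,m$, with an absolute implied constant,*

$$\mathcal R_r=\Omega\left(1\wedge\sqrt{\frac{k^2}{n\varepsilon^2m^{\kappa}}}\right).$$

*Here one may take $\kappa=\frac9{\ln(1/\varepsilon)}$ if $\varepsilon\le\frac14$, and $\kappa=\frac{2\ln(8\ln(4r))}{\ln(r-1)}$ if $r\ge3$.*

Write $F_o(\mathbf p)=\Pr[Y=o]$. Say that a device has *slope at most $\Lambda$* if

$$|\partial_vF_o(\mathbf p)|\le\Lambda F_o(\mathbf p)$$

for every message $o$, every $\mathbf p$ of full support, and every $v$ with $\sum_jv_j=0$ and $\sum_jv_j^2/\mathbf p_j=1$.

**Lemma 4.** *Suppose that, on every finite alphabet, all devices for $m$ samples that are $\varepsilon$-private against $r$ intrusions have slope at most $\Lambda$. Then*

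$$\mathcal R_r\ge\frac1{48}\left(\frac12\wedge\frac{\lfloor k/2\rfloor}{\Lambda\sqrt n}\right).$$

The proof is in Appendix B.1. It remains to bound slopes. Fix $o$, $\mathbf p$ and $v$ as above.

### 5.1 One intrusion

**Lemma 5.** *For $\varepsilon\le1$, a device that is $\varepsilon$-private against one intrusion has slope at most $10\varepsilon\sqrt{\lceil m\varepsilon\rceil}$.*

*Proof.* Let $F(\mathbf x)$ be the probability of $o$ on the stream $\mathbf x$. A star denotes samples drawn independently from $\mathbf p$. Put $\bar F=F_o(\mathbf p)$.

Cut the stream at time $t$ into a prefix $\mathbf u$ and a suffix $\mathbf w$. Then $F(\mathbf u,\mathbf w)=\sum_s\mu^{\mathbf u}(s)h^{\mathbf w}(s)$, where $\mu^{\mathbf u}$ is the law of $S_t$ and $h^{\mathbf w}(s)=\Pr[Y=o\mid S_t=s]$.

By privacy, each term of this sum varies with $(\mathbf u,\mathbf w)$ by a factor of at most $e^\varepsilon$. Unless the term vanishes identically, the same is true of each of its two factors. Since $e^\varepsilon-1\le2\varepsilon$,

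$$\big|F(\mathbf u,\mathbf w)-F(\mathbf u,*)-F(*,\mathbf w)+\bar F\big|=\Big|\sum_s(\mu^{\mathbf u}-\mu^*)(s)\,(h^{\mathbf w}-h^*)(s)\Big|\le4\varepsilon^2\bar F.\tag{1}$$

By averaging, (1) also holds when $\mathbf w$ contains stars.

Split the stream into $B\le2/\varepsilon$ blocks of length $D=\lceil m\varepsilon\rceil$, padding with ignored samples if necessary. For $\mathbf x\in[k]^D$, let

$$f_b(\mathbf x)=F(*,\dots,*,\mathbf x,*,\dots,*)-\bar F,$$

with $\mathbf x$ in block $b$. Let $G_b(\mathbf x)$ be the value of $F$ when the first $b$ blocks all equal $\mathbf x$ and the rest are stars.

Applying (1) at the start of block $b$ gives $|G_b-G_{b-1}-f_b|\le4\varepsilon^2\bar F$. Privacy of the message gives $|G_B-G_0|\le2\varepsilon\bar F$. Summing over $b$, we obtain

$$\Big|\sum_bf_b(\mathbf x)\Big|\le10\varepsilon\bar F\qquad\text{for every }\mathbf x.$$

Let $\mathbf X\sim\mathbf p^{\otimes D}$. The score $\sum_{t\le D}v_{X_t}/\mathbf p_{X_t}$ has mean $0$ and variance $D$. Differentiating block by block and applying Cauchy–Schwarz,

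$$|\partial_vF_o(\mathbf p)|=\left|\mathbb E\Big[\sum_bf_b(\mathbf X)\cdot\sum_{t\le D}\frac{v_{X_t}}{\mathbf p_{X_t}}\Big]\right|\le10\varepsilon\sqrt D\,\bar F.\qquad∎$$

Lemmas 4 and 5 complete the proof of Theorem 2.

### 5.2 Two or more intrusions

For complex $z$, define

$$\mathbf p(z)_j=\Big(\sqrt{\mathbf p_j}\cos\frac z2+\frac{v_j}{\sqrt{\mathbf p_j}}\sin\frac z2\Big)^2.$$

This is a probability distribution for every real $z$. Moreover $\mathbf p(0)=\mathbf p$ and $\mathbf p'(0)=v$.

Take times $t<t'$, a state $s$ reachable at time $t$, and a state $s'$. Let $T(z)$ be the probability of moving from $s$ to $s'$ when the samples in $(t,t']$ are drawn from $\mathbf p(z)$. This is a trigonometric polynomial, so it is defined for complex $z$. If it is not identically zero, we call it an *entry of length $t'-t$*.

Entries are *consecutive* if each starts at the time and state where the previous one ends. Let $\operatorname{osc}(T)=\sup_{\mathbb R}\ln T-\inf_{\mathbb R}\ln T$. We use two facts.

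**(E1)** Entries are positive on $\mathbb R$. If $T_1,\dots,T_B$ are consecutive and $B\le r-1$, then $\sum_b\operatorname{osc}(T_b)\le\varepsilon$.

To see this, intrude at the $B+1$ endpoints and fix an earlier input that can reach the first state. Draw the $b$-th segment from $\mathbf p(x_b)$, where the real numbers $x_b$ are arbitrary. The probability of the observed states is a constant times $\prod_bT_b(x_b)$, and it varies by a factor of at most $e^\varepsilon$.

**(E2)** An entry of length at most $Bw$ is a sum of products of at most $B$ consecutive entries of length at most $w$. Also, $F_o(\mathbf p(z))$ is a nonnegative combination of entries of length $m$.

This follows by summing over intermediate states. The sums converge absolutely and locally uniformly, because there are finitely many streams.

By (E2), it suffices to bound $|T'(0)/T(0)|$ for entries of length $m$. The following lemma lets us shrink the argument of an entry by narrowing the strip.

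**Lemma 6.** *Let $T$ be analytic with positive real part on $|\operatorname{Im}z|<\rho$. Suppose $T$ is real on $\mathbb R$ and $\operatorname{osc}(T)\le\delta$, where $0<\delta\le1$. Then, for $0\le\alpha\le1/8$ and $|\operatorname{Im}z|\le\alpha\rho$,*

$$\left|\frac{T'(z)}{T(z)}\right|\le\frac{e\,\delta\ln(4/\delta)}\rho\Big(\frac4\delta\Big)^{2\alpha},\qquad|\arg T(z)|\le e\,\alpha\,\delta\ln(4/\delta)\Big(\frac4\delta\Big)^{2\alpha}.$$

*Proof.* Scale $T$ so that $f=\ln T$ satisfies $|f|\le\delta/2$ on $\mathbb R$. The Schwarz lemma for functions with positive real part gives $|f'(z)|\le2/(\rho-|\operatorname{Im}z|)$. Integrating vertically, $|f|\le\frac12+2\ln2<2$ on $|\operatorname{Im}z|\le\rho/2$. On that strip the three-lines theorem gives

$$|f(z)|\le\frac\delta2\Big(\frac4\delta\Big)^{2|\operatorname{Im}z|/\rho}.$$

Cauchy's estimate on a disc of radius $\rho/(2\ln(4/\delta))\le3\rho/8$ yields the first bound. Integrating it vertically from the real axis yields the second. ∎

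*Proof of Theorem 4(b).* Let $\mathsf P(w,\rho)$ be the statement that all entries of length at most $w$ have positive real part on $|\operatorname{Im}z|<\rho$. To establish it, it is enough to show that every product in (E2) has argument of modulus less than $\pi/2$.

*Base case.* An entry of length one has the form $A(1+\beta\cos(z-x_0))$ with $A>0$, $x_0$ real and $0\le\beta<1$. By (E1), $2\beta\le\ln\frac{1+\beta}{1-\beta}\le\varepsilon$. Since $|\cos z|\le e^{|\operatorname{Im}z|}$, we get $\mathsf P(1,\rho_0)$ with $\rho_0=\ln(2/\varepsilon)$.

For up to $r-1$ consecutive entries of length one, (E1) gives $\sum_b\beta_b\le\varepsilon/2$. We have $|\arg(1+u)|\le\frac\pi2|u|$ for $|u|<1$, so the moduli of their arguments sum to less than $\pi/2$ on the same strip. Thus $\mathsf P(r-1,\rho_0)$ holds.

*Induction for $\varepsilon\le1/4$.* Assume $\mathsf P(w,\rho)$. Apply Lemma 6 with $\alpha=1/8$ and $\delta=\varepsilon$, and use $\ln u\le\frac4eu^{1/4}$. On $|\operatorname{Im}z|\le\rho/8$, every entry of length at most $w$ has argument of modulus at most

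$$\frac e8\,\varepsilon\ln(4/\varepsilon)\,(4/\varepsilon)^{1/4}\le\sqrt\varepsilon.$$

Take $B=\lceil\varepsilon^{-1/2}\rceil$. Then $B\sqrt\varepsilon\le3/2<\pi/2$, so $\mathsf P(Bw,\rho/8)$ holds. After $\lceil\log_Bm\rceil$ steps we obtain $\mathsf P(m,\rho)$ with

$$\rho_0/\rho\le8m^{2\ln8/\ln(1/\varepsilon)}\le8m^{\kappa/2}.$$

*Induction for $r\ge3$.* Assume $\mathsf P(w,\rho)$, and take up to $r-1$ consecutive entries of length at most $w$. Apply Lemma 6 to each, with $\alpha=1/(8\ln(4r))$ and $\delta_b=\max\{\operatorname{osc}(T_b),1/r\}$. By (E1), $\sum_b\delta_b\le2$. So the moduli of the arguments sum to at most $\frac e4e^{1/4}<\pi/2$, and $\mathsf P((r-1)w,\alpha\rho)$ holds. Starting from $w=r-1$, at most $\log_{r-1}m$ steps give $\mathsf P(m,\rho)$ with $\rho_0/\rho\le m^{\kappa/2}$.

*Conclusion.* In either case, Lemma 6 with $\alpha=0$ and $\delta=\varepsilon$ bounds the slope by

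$$\frac{e\,\varepsilon\ln(4/\varepsilon)}\rho\le2e\,\varepsilon\,\frac{\rho_0}\rho\le16e\,\varepsilon\,m^{\kappa/2}.$$

Lemma 4 finishes the proof. ∎

For large $\varepsilon$ this induction gives nothing. Part (a) uses a different invariant and is proved in Appendix B.2.

## A Detailed algorithm for coin estimation

We prove Lemma 1. Let $J=\lceil\sqrt D\rceil\le2\sqrt D$ and $Z\sim\mathrm{Bin}(D,p)$. Split the users into two halves.

**Localization.** Each user in the first half receives an independent $\theta$ from the public seed, uniform on $\{2\pi j/(20J^2):j\in[J]\}$. For $u\in\{0,\dots,D\}$, let $K_u=\mathbb E\operatorname{Re}(e^{-i\theta u}Y)$. Then $|K_u-\mathbb E\phi(Z-u)|\le10^{-3}$, where

$$\phi(w)=\frac1J\sum_{j=1}^J\cos\frac{2\pi jw}{20J^2}.$$

We have $\phi(w)\ge1-w^2/(20J^2)$. Summing the geometric series gives $|\phi(w)|\le10J/|w|$ for $0<|w|\le D$.

If $u$ is the integer nearest to $Dp$, then $\mathbb E(Z-u)^2\le J^2/2$, so $K_u\ge0.97$. If $|u-Dp|>50J$, Chebyshev's inequality gives $|Z-u|\ge40J$ except with probability $1/400$, so $K_u\le0.26$.

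Estimate every $K_u$ by a median of means. All estimates are within $0.3$ except with probability $(D+1)e^{-cn/\sigma^2}$. When they are, their maximizer $\hat u$ satisfies

$$p\in I:=\{q\in[0,1]:|Dq-\hat u|\le50J\}.$$

**Refinement.** The second half uses $\theta=2\pi/(1000J)$, which does not depend on $\hat u$. The server knows the function $\psi(q)=\operatorname{Im}(e^{-i\theta\hat u}\,\mathbb E_qY)$.

For $q\in I$ and $Z'\sim\mathrm{Bin}(D-1,q)$, we have $\mathbb E(Z'+\frac12-\hat u)^2\le(51J)^2$. Therefore

$$\psi'(q)\ge2D\sin\frac\theta2\cdot\mathbb E\cos\big(\theta(Z'+\tfrac12-\hat u)\big)-10^{-3}\ge0.9\,D\theta-10^{-3}\ge\frac{\sqrt D}{1000}.$$

Let $\bar Y$ be the average message of the second half. Choose $\hat p\in I$ to minimize $|\psi(\hat p)-\operatorname{Im}(e^{-i\theta\hat u}\bar Y)|$. If $p\in I$, then $|\hat p-p|\le1000|\bar Y-\mathbb EY|/\sqrt D$. Hence

$$\mathbb E(\hat p-p)^2\le\frac{C\sigma^2}{nD}+(D+1)e^{-cn/\sigma^2}.$$

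The second term is $O(\sigma^2/(nD))$ when $n\ge C\sigma^2\ln(2D)$ for large enough $C$. ∎

## B Remaining proofs for the lower bounds

### B.1 Proof of Lemma 4

Let $d=\lfloor k/2\rfloor$ and $\gamma=\frac12\wedge\frac d{\Lambda\sqrt n}$. For $\vartheta\in[-\gamma,\gamma]^d$, define a distribution on $[2d]$ by

$$\mathbf p_{2j-1}=\frac{1+\vartheta_j}{2d},\qquad\mathbf p_{2j}=\frac{1-\vartheta_j}{2d}.$$

A unit direction in $\vartheta$ corresponds to a vector $v$ with $\sum_jv_j^2/\mathbf p_j\le2/d$. Hence $\|\nabla_\vartheta\ln F_o\|_2^2\le2\Lambda^2/d$ for every device and every possible message. The score of the transcript is a sum of $n$ martingale differences of this form. So its Fisher information matrix $\mathcal I$ satisfies

$$\operatorname{tr}\mathcal I\le2n\Lambda^2/d\le2d/\gamma^2.$$

Give the $\vartheta_j$ independent priors with density $\gamma^{-1}\cos^2(\pi\vartheta_j/(2\gamma))$. Each has Fisher information $\pi^2/\gamma^2$. The van Trees inequality [11] states that every estimator satisfies

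$$\mathbb E\|\hat\vartheta-\vartheta\|_2^2\ge\frac{d^2}{\mathbb E\operatorname{tr}\mathcal I+d\pi^2/\gamma^2},$$

and the right side is at least $d\gamma^2/12$.

Take $\hat\vartheta_j=d(\hat{\mathbf p}_{2j-1}-\hat{\mathbf p}_{2j})$, clipped to $[-\gamma,\gamma]$. Then

$$\|\hat\vartheta-\vartheta\|_2^2\le2\gamma\|\hat\vartheta-\vartheta\|_1\le4\gamma d\cdot d_{TV}(\hat{\mathbf p},\mathbf p).$$

Thus $\mathbb E\,d_{TV}(\hat{\mathbf p},\mathbf p)\ge\gamma/48$. ∎

### B.2 Proof of Theorem 4(a)

We keep the notation of Section 5.2. Define the following constants, which depend only on $\varepsilon$:

$$X=\sqrt{2\varepsilon+4},\qquad\eta=\frac1{10X},\qquad M=\frac{4e^{\varepsilon+1}}\eta,\qquad\mu=\frac{e^{-5X^2}}{12X^2}.$$

Choose an integer $B$ so large that $\xi:=2M^3/\sqrt B\le\mu/2$. Then $\xi(2X)^3\le1$ and $2XM/\sqrt B\le1/2$.

Let $\mathsf Q(w,J)$ be the statement that every entry of length at most $w$ satisfies

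$$|T(x+iy)|\le T(x)\,e^{Jy^2/2}\qquad\text{for all real }x\text{ and }|y|\le\eta/\sqrt J.$$

Simply multiplying entries would give $\mathsf Q(Bw,BJ)$. We show that privacy gives the stronger implication

$$\mathsf Q(w,J)\ \Longrightarrow\ \mathsf Q\big(Bw,\,(1-2\mu)BJ\big).\tag{2}$$

**Base case.** An entry of length one is $T(z)=A(1+\beta\cos(z-x_0))$, with $0\le\beta<1$ and $T(x)\ge e^{-\varepsilon}A$. For $|y|\le1$,

$$\frac{|T(x+iy)|^2}{T(x)^2}\le\big(1+e^\varepsilon(\cosh y-1)\big)^2+e^{2\varepsilon}\sinh^2y\le1+5e^{2\varepsilon}y^2.$$

So $\mathsf Q(1,J_0)$ holds with $J_0=5e^{2\varepsilon}$.

**Taylor coefficients.** Assume $\mathsf Q(w,J)$, let $T$ be an entry of length at most $w$, and fix a real $x$. By (E1), $|T(z)/T(x)-1|\le2e^{\varepsilon+1}$ for $|z-x|\le\eta/\sqrt J$. By the Schwarz lemma, $|T(z)/T(x)-1|\le1/2$ for $|z-x|\le1/(M\sqrt J)$.

On this smaller disc, $|\ln(T(z)/T(x))|\le1$. So for $j\ge1$ the $j$-th Taylor coefficient of $\ln T$ at $x$ has modulus at most $(M\sqrt J)^j$. In particular,

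$$|T'(x)/T(x)|\le M\sqrt J.\tag{3}$$

Letting $y\to0$ in $\mathsf Q(w,J)$ also gives $(\ln T)''(x)\ge-J$.

**Approximation by a Gaussian mixture.** Now let $T$ have length at most $Bw$. Fix a real $x$ and put

$$R(\zeta)=\frac{T(x+\zeta/\sqrt{BJ})}{T(x)}.$$

Choose one of the products in (E2) at random, with probability proportional to its value at $x$. Expanding the logarithms of its factors gives, for complex $|\zeta|\le2X$,

$$R(\zeta)=\mathbb E\exp\Big(b\zeta+\frac{(\tau-1)\zeta^2}2+E(\zeta)\Big),\qquad|E(\zeta)|\le\xi|\zeta|^3.$$

Here $b$ is real, $\tau\ge0$, and $E$ is real on the real axis. All three depend on the chosen product.

Let $\Xi=b+\sqrt\tau N$, where $N$ is an independent standard normal variable. Dropping the term $E$ turns $R$ into

$$R_0(\zeta)=e^{-\zeta^2/2}\,\mathbb Ee^{\zeta\Xi}.$$

By (E1), $|\ln R|\le\varepsilon$ on $\mathbb R$. Hence $|\ln R_0(\zeta)|\le\varepsilon+1$ for real $|\zeta|\le2X$.

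**Privacy forces $\Xi$ to be spread out.** Let $\Delta=\Xi-\Xi'$ for an independent copy $\Xi'$, and let $W=e^{X\Delta}$. Then

$$\mathbb EW=e^{X^2}R_0(X)R_0(-X)\ge e^2,\qquad\mathbb EW^2=e^{4X^2}R_0(2X)R_0(-2X)\le e^{5X^2}.$$

The event $W\le e$ contributes at most $e$ to $\mathbb EW$, and the event $W>e^{5X^2}$ contributes at most $1$. Since $e^2-e-1>1$,

$$\Pr[\,1/X<\Delta\le5X\,]\ge e^{-5X^2}.$$

Let $|y|\le2\eta=1/(5X)$. Using $1-\cos u\ge u^2/3$ for $|u|\le1$, we get

$$|\mathbb Ee^{iy\Xi}|^2=\mathbb E\cos(y\Delta)\le1-4\mu y^2.$$

So $|R_0(iy)|\le e^{y^2/2}(1-2\mu y^2)$. Since $\tau\ge0$, we also have

$$|R(iy)-R_0(iy)|\le2\xi|y|^3e^{y^2/2}\le\mu y^2e^{y^2/2}.$$

Therefore $|R(iy)|\le e^{(1-2\mu)y^2/2}$ for $|y|\le2\eta$. As $\eta/\sqrt{1-2\mu}\le2\eta$, this proves (2).

**Conclusion.** Apply (2) $\lceil\log_Bm\rceil$ times. This gives $\mathsf Q(m,J)$ with $J\le J_0B\,m^{1-c'}$, where $c'=-\ln(1-2\mu)/\ln B>0$. By (3), the slope is at most $M\sqrt{J_0B}\;m^{(1-c')/2}$. Lemma 4 gives Theorem 4(a). ∎
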